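# A Short Analysis of Local Partitioning with Heat Kernel Pagerank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be a set of volume $s\le \mathrm{vol}(G)/4$ and Cheeger ratio at most $\phi^2$. A theorem of Chung states that, for seeds making up a quarter of the volume of $S$, one sweep of heat kernel pagerank finds a cut of Cheeger ratio at most $2\phi$ and volume at most $2s$. We show that this is false, even with $O(\phi)$ and $O(s)$, and we give a short proof of a corrected statement. Under the same hypotheses, for $0<\varepsilon\le2$, the sweep at temperature $\varepsilon\phi^{-2}\log s$ finds a cut of Cheeger ratio at most $4\phi/\sqrt\varepsilon$ and volume $O(s^{1+4\varepsilon})$. At this temperature a volume bound of the form $s^{1+\Omega(\varepsilon)}$ is necessary.

## 1. Introduction

A local partitioning algorithm looks for a sparse cut near a given vertex of a large graph. A common method is to let probability diffuse from this vertex, rank the vertices by probability per degree, and test the initial segments of the ranking. The analysis has to control the Cheeger ratio of the cut, its volume, and the proportion of seeds that succeed.

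This method was developed for random walks in [Spielman and Teng 04] and for PageRank in [Andersen et al. 06]. For heat kernel pagerank $\rho_{t,u}$, the main theorem of [Chung 09] (Theorem 7.3 there) makes the following assertion. If $s=\mathrm{vol}(S)\le\mathrm{vol}(G)/4$ and $h_S\le\phi^2$, then for seeds $u\in S$ of total volume at least $s/4$, the sweep of $\rho_{t,u}$ at $t=2\phi^{-2}\log s$ has a segment of Cheeger ratio at most $2\phi$ and volume at most $2s$.

**This assertion is false, so it cannot be proved at full strength.** In Section 6 we give a counterexample made of three cliques, and a second one in which every seed in $S$ fails at every positive temperature.

We prove instead Theorem 5.2, which keeps the hypotheses, the proportion of seeds and the single sweep. At the original temperature it differs from the assertion in two ways.

- The volume bound is polynomial in $s$. Theorem 6.2 shows that this is unavoidable, apart from the value of the exponent.
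- The Cheeger ratio is at most $2\sqrt2\,\phi$. This is also the value obtained by substituting that temperature into the inequality of [Chung 09, Theorem 7.1]. We recover $2\phi$ when $10^4\le s\le\mathrm{vol}(G)/20$, and for all sufficiently large $s\le \mathrm{vol}(G)/6$, but not in the whole range.

The tradeoff between Cheeger ratio $O(\phi/\sqrt\varepsilon)$ and volume $O(s^{1+\varepsilon})$ is due to [Oveis Gharan and Trevisan 12] and [Kwok and Lau 12]. Their random walk analyses compare the probability of remaining in $S$ with the curve of [Lovász and Simonovits 90], and use the sweeps at all times up to $t$. The first paper obtains a constant fraction of good seeds by a further spectral argument, applied to every large subset of $S$. In [Kwok et al. 17] the curve is replaced by a Rayleigh quotient argument from [Arora et al. 10]. A heat kernel form of that argument, and a short proof of the averaged bound for remaining in $S$, are in [O'Donnell and Witmer 12].

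Our proof needs neither the curve nor any estimate for a walk confined to $S$. It bounds a single quantity, the $\ell^2$ distance from $\rho_{t,u}$ to the stationary distribution, from both sides. The lower bound is an application of the Cauchy–Schwarz inequality. The upper bound is Jensen's inequality followed by the classical sweep lemma, and it follows the Rayleigh quotient approach just cited.

The idea of projecting the indicator of $S$ onto the low eigenvectors to prove slow mixing appears in [Kale and Seshadhri 07]; see also [Arora et al. 10]. The simplification here is to take the good seeds to be a level set of this projection. One set of seeds then serves for all $t$, and we need not assume that $s^{1+\varepsilon}$ is smaller than $\mathrm{vol}(G)$.

Limitations like those in Section 6 were proved for evolving sets, random walks and PageRank in [Chan et al. 17], using a different construction.

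## 2. Preliminaries

Graphs are finite and simple, with no isolated vertices. Logarithms are natural, and $\phi>0$. We write $d_v$ for the degree of $v$. For a set $T$ of vertices, $\chi_T$ is its indicator, $\mathrm{vol}(T)=\sum_{v\in T}d_v$, and $\pi(T)=\mathrm{vol}(T)/\mathrm{vol}(G)$. With $\partial T$ the set of edges leaving $T$, the *Cheeger ratio* is
$$h_T=\frac{|\partial T|}{\min\{\mathrm{vol}(T),\mathrm{vol}(V\setminus T)\}}\le 1 .$$

Let $W(u,v)=1/d_u$ if $u\sim v$ and $0$ otherwise, and let $L=I-W$. *Heat kernel pagerank* with seed $u$ and temperature $t$ is the probability distribution
$$\rho_{t,u}(v)=e^{-tL}(u,v)=e^{-t}\sum_{j\ge0}\frac{t^j}{j!}W^j(u,v).$$
Its *sweep* lists the vertices in decreasing order of $p_{t,u}(v)=\rho_{t,u}(v)/d_v$. A *segment* is a nonempty proper initial part of this list. All our results hold however ties are broken.

The operator $L$ is self-adjoint for the inner product $\langle f,g\rangle=\sum_v f(v)g(v)d_v$, and
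$$\mathcal E(f):=\langle f,Lf\rangle=\sum_{x\sim y}(f(x)-f(y))^2,$$
where each edge is counted once. Fix an orthonormal eigenbasis $\psi_0,\psi_1,\dots$, with $\psi_0$ constant and eigenvalues $0=\lambda_0\le\lambda_1\le\cdots$. Then
$$p_{t,u}=\sum_{i\ge0}e^{-t\lambda_i}\psi_i(u)\psi_i,\qquad \sum_{i\ge0}\psi_i(u)^2=\frac1{d_u}. \tag{2.1}$$
The quantity we shall estimate is
$$\Delta(t,u)=\Big\|p_{t,u}-\frac1{\mathrm{vol}(G)}\Big\|^2=\sum_{i\ge1}e^{-2t\lambda_i}\psi_i(u)^2. \tag{2.2}$$

The next lemma is the standard step in the proof of the Cheeger inequality (see [Chung 97]).

**Lemma 2.1.** *Let $g\ge0$ be a nonzero function whose support has volume at most $\mathrm{vol}(G)/2$. Then some nonempty set $T=\{g>z\}$ with $z\ge0$ satisfies $h_T^2\le 2\mathcal E(g)/\|g\|^2$.*

*Proof.* Let $\kappa$ be the least Cheeger ratio of these sets. Then
$$\kappa\|g\|^2=\kappa\int_0^\infty\mathrm{vol}\{g^2>z\}\,dz\le\int_0^\infty|\partial\{g^2>z\}|\,dz=\sum_{x\sim y}|g(x)^2-g(y)^2|.$$
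Since $\sum_{x\sim y}(g(x)+g(y))^2\le2\|g\|^2$, the Cauchy–Schwarz inequality bounds the last sum by $\sqrt{2\mathcal E(g)}\,\|g\|$. □

## 3. A Lower Bound for the Distance to Stationarity

**Theorem 3.1.** *Let $S$ have volume $s\le\mathrm{vol}(G)/4$ and $h_S\le\phi^2$. Suppose that $c>0$ and $0<\gamma<3/4$ satisfy*
$$c\,(1-\pi(S)-\gamma)^2+\pi(S)\ge\frac43. \tag{3.1}$$
*Then there is a set $S'\subseteq S$ with $\mathrm{vol}(S')\ge s/4$ such that*
$$\Delta(t,u)\ge\frac{\gamma^2}{s}\,e^{-2c\phi^2t}\qquad\text{for all }u\in S'\text{ and }t\ge0 .$$

*Proof.* Let $J=\{i\ge1:\lambda_i\le c\phi^2\}$. Write
$$\chi_S=\pi(S)+w+r,$$
where $w$ is the projection of $\chi_S$ onto the span of the $\psi_i$ with $i\in J$, and $r$ is its projection onto the span of those with $\lambda_i>c\phi^2$. Define
$$S'=\{u\in S:w(u)\ge\gamma\}.$$
For $u\in S'$, the Cauchy–Schwarz inequality and (2.2) give
$$\gamma^2\le w(u)^2\le\|w\|^2\sum_{i\in J}\psi_i(u)^2\le s\,e^{2c\phi^2t}\Delta(t,u).$$

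It remains to bound the volume of $U=S\setminus S'$, which we may assume nonempty. We have $c\phi^2\|r\|^2\le\mathcal E(\chi_S)=|\partial S|\le\phi^2s$. Also $r$ is orthogonal to the constants, and $r>1-\pi(S)-\gamma$ on $U$. Hence
$$(1-\pi(S)-\gamma)\,\mathrm{vol}(U)\le\langle r,\chi_U-\pi(U)\rangle\le\sqrt{s/c}\,\sqrt{\mathrm{vol}(U)(1-\pi(U))}.$$
Squaring gives $c(1-\pi(S)-\gamma)^2\le s/\mathrm{vol}(U)-\pi(S)$. By (3.1), $\mathrm{vol}(U)\le3s/4$. □

## 4. An Upper Bound for the Distance to Stationarity

The truncation in the following proof is that of [Goel et al. 06] and [Arora et al. 10].

**Theorem 4.1.** *Let $t>0$ and $0<\eta<1$, and suppose that $\Delta=\Delta(t,u)>0$. Then the sweep of $\rho_{t,u}$ has a segment $T$ with*
$$\mathrm{vol}(T)\le\frac4{\eta\Delta}\qquad\text{and}\qquad\Delta\le e^{-(1-\eta)\,t\,h_T^2}.$$

*Proof.* Put $p=p_{t,u}$ and $R=\mathcal E(p)/\Delta$. The weights $q_i=e^{-2t\lambda_i}\psi_i(u)^2/\Delta$, for $i\ge1$, sum to $1$, and $R=\sum_i q_i\lambda_i$. By Jensen's inequality and (2.1),
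$$e^{2tR}\le\sum_{i\ge1}q_ie^{2t\lambda_i}=\frac1\Delta\sum_{i\ge1}\psi_i(u)^2\le\frac1\Delta .$$
Set $\theta=\eta\Delta/2$. It now suffices to find a segment with $\mathrm{vol}(T)\le2/\theta$ and $(1-\eta)h_T^2\le2R$.

Suppose first that $\mathrm{vol}(G)\ge2/\theta$, and let $g=(p-\theta)_+$. Since $p\ge0$ and $\sum_vp(v)d_v=1$, the support of $g$ has volume at most $1/\theta\le\mathrm{vol}(G)/2$. The pointwise inequality $g^2\ge p^2-2\theta p$ gives
$$\|g\|^2\ge\|p\|^2-2\theta\ge(1-\eta)\Delta .$$
As $\mathcal E(g)\le\mathcal E(p)$, Lemma 2.1 provides the segment.

If $\mathrm{vol}(G)<2/\theta$, the volume bound is automatic. Choose a median $z$, so that $g_+=(p-z)_+$ and $g_-=(z-p)_+$ both have support of volume at most $\mathrm{vol}(G)/2$. Then
$$\|g_+\|^2+\|g_-\|^2=\|p-z\|^2\ge\Delta,\qquad\mathcal E(g_+)+\mathcal E(g_-)\le\mathcal E(p).$$
So one of the two is a nonzero function $g$ with $\mathcal E(g)\le R\|g\|^2$. Lemma 2.1 gives a segment, or the complement of one, with squared Cheeger ratio at most $2R$. Complementary sets have the same Cheeger ratio. □

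## 5. A Local Cheeger Inequality and the Partitioning Theorem

Substituting Theorem 3.1 into Theorem 4.1 gives the following.

**Theorem 5.1.** *Under the hypotheses of Theorem 3.1, for all $u\in S'$, $t>0$ and $0<\eta<1$, the sweep of $\rho_{t,u}$ has a segment $T$ with*
$$(1-\eta)h_T^2\le2c\phi^2+\frac{\log(s/\gamma^2)}t,\qquad\mathrm{vol}(T)\le\frac{4s}{\eta\gamma^2}\,e^{2c\phi^2t}.$$

The main theorem is now a matter of choosing constants.

**Theorem 5.2.** *Let $S$ have volume $s\le\mathrm{vol}(G)/4$ and $h_S\le\phi^2$.*

(i) *There is a set $S'\subseteq S$ with $\mathrm{vol}(S')\ge s/4$ such that, for every $u\in S'$ and $0<\varepsilon\le2$, the sweep of $\rho_{t,u}$ at $t=\varepsilon\phi^{-2}\log s$ has a segment $T$ with*
$$h_T\le\frac{4\phi}{\sqrt\varepsilon},\qquad\mathrm{vol}(T)=O(s^{1+4\varepsilon}).$$

(ii) *Suppose also that $10^4\le s\le\mathrm{vol}(G)/20$ or $250^{50}\le s\le\mathrm{vol}(G)/6$. Then for seeds $u\in S$ of total volume at least $s/4$, the sweep at $t=2\phi^{-2}\log s$ has a segment $T$ with $h_T\le2\phi$ and $\mathrm{vol}(T)=O(s^8)$.*

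*The implied constants are absolute.*

*Proof.* If $s=1$, then $t=0$ and $T=\{u\}$ will do. Otherwise Theorem 5.1 gives
$$(1-\eta)h_T^2\le\frac{\phi^2}{\varepsilon}\Big(2c\varepsilon+1+\frac{2\log(1/\gamma)}{\log s}\Big),\qquad\mathrm{vol}(T)\le\frac{4s^{1+2c\varepsilon}}{\eta\gamma^2}.$$
For each choice below, the left side of (3.1) decreases as $\pi(S)$ increases to $1/4$. So (3.1) need only be checked at the largest permitted value of $\pi(S)$.

For (i), take $c=2$, $\gamma=1/72$ and $\eta=1/6$. If $s\ge9$, the bracket is less than $13$, so $h_T^2\le16\phi^2/\varepsilon$. If $s\le8$ and $\partial S\ne\emptyset$, then $\phi^2\ge1/8$, so $h_T\le1\le4\phi/\sqrt\varepsilon$. If $\partial S=\emptyset$, take instead for $T$ the support of $\rho_{t,u}$, which is a component of $G$ contained in $S$.

For (ii), take $\varepsilon=2$ and $\eta=1/50$. Use $(c,\gamma)=(1.5,\,1/40)$ in the first range and $(c,\gamma)=(1.7,\,1/250)$ in the second. In both cases
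$$0.98\,h_T^2\le\Big(2c+\frac12+\frac{\log(1/\gamma)}{\log s}\Big)\phi^2\le3.92\,\phi^2 .\qquad□$$

## 6. Lower Bounds for the Volume of the Cut

This section shows that the volume bound $2s$ cannot be restored. It is independent of Sections 3–5.

For integers $2\le k\le m/10$, form a graph $Y$ from disjoint cliques $A$, $M$, $B$ with $km$, $m$, $2km$ vertices, respectively. Join each vertex of $A\cup B$ to one vertex of $M$, so that each vertex of $M$ has $k$ neighbors in $A$ and $2k$ in $B$. The degrees on $A$, $M$, $B$ are $km$, $d=m-1+3k$, and $2km$. Thus
$$\mathrm{vol}(A)=k^2m^2,\qquad\mathrm{vol}(B)=4k^2m^2,\qquad m^2\le\mathrm{vol}(M)\le1.3\,m^2 .$$
In particular $\mathrm{vol}(M)\le\mathrm{vol}(Y)/4$, and $h:=h_M=3k/d<1/4$.

The point of the construction is that the slowest nonconstant eigenfunction ranks $M$ between the two large cliques.

**Lemma 6.1.** *The eigenfunctions of $L$ on $Y$ that are constant on each clique have eigenvalues $0<\lambda<\nu$, where $\lambda<1/(km)$ and $h<\nu<1/3$. All other eigenvalues lie in $[2/3,4/3]$. The eigenfunction $\psi$ for $\lambda$ can be scaled so that its values on the cliques satisfy*
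$$2<\psi_A<6,\qquad\psi_M=1,\qquad-2<\psi_B<0 .$$

*Proof.* The functions constant on each clique form an invariant subspace. A function $f$ orthogonal to it sums to zero on each clique. If $e_v$ is the number of neighbors of $v$ outside its clique, then
$$|\langle f,Wf\rangle|\le\sum_v(1+e_v)f(v)^2\le\tfrac13\|f\|^2 .$$
This locates the other eigenvalues.

Put $b=1/(2km)$. The function with values $\big(\frac{2b}{2b-z},\,1,\,\frac b{b-z}\big)$ on $(A,M,B)$ is an eigenfunction with eigenvalue $z$ whenever
$$1+\frac{k/d}{2b-z}+\frac{2k/d}{b-z}=0 .$$
By the intermediate value theorem, this equation has roots $\lambda\in(b,2b)$ and $\nu>2b$. The trace of $L$ on the subspace is $\lambda+\nu=h+3b$, so $h<\nu<h+2b<1/3$.

At $z=\lambda$ we have $\psi_A>2$, $\psi_B<0$ and $2/\psi_A+1/|\psi_B|=1$. Orthogonality to the constants gives $\psi_A<4|\psi_B|<\psi_A+1$. Therefore $1<6/\psi_A$, and then $|\psi_B|<2$. □

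**Theorem 6.2.** *Fix $0<\varepsilon\le2$. There is a sequence of connected graphs $G$ and sets $S$, with $s=\mathrm{vol}(S)\le\mathrm{vol}(G)/4$, $s\to\infty$ and $\phi^2=h_S\to0$, for which the following holds. For every $u\in S$, the sweep of $\rho_{t,u}$ at $t=\varepsilon\phi^{-2}\log s$ has segments of volume at most $2s$, and every segment or complement of a segment with volume at most $s^{1+\varepsilon/4}$ has Cheeger ratio at least $1/2$.*

*Proof.* Take $G=Y$, $S=M$ and $k=\lfloor m^{\varepsilon/3}\rfloor$, and let $m\to\infty$. Then $h\to0$ and $k^2=\Theta(s^{\varepsilon/3})$. All degrees are at most $s$, so segments of volume at most $2s$ exist.

Each clique has volume at least $s$, so the unit eigenfunction for $\nu$ is bounded in absolute value by $s^{-1/2}$. By (2.1) and Lemma 6.1,
$$p_{t,u}(v)-\frac1{\mathrm{vol}(G)}=\frac{e^{-t\lambda}\psi(v)}{\|\psi\|^2}+O\Big(\frac{e^{-t\nu}}s\Big)+O(e^{-2t/3}).$$
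Here $\|\psi\|^2=O(k^2s)$, $t\lambda=O(k^{-2}\log s)=o(1)$, and $e^{-t\nu}\le s^{-\varepsilon}=o(k^{-2})$. The last term decays faster than any power of $s$, because $t/\log s\to\infty$. So, uniformly in $u\in S$ and $v$,
$$p_{t,u}(v)-\frac1{\mathrm{vol}(G)}=\frac{\psi(v)+o(1)}{\|\psi\|^2}. \tag{6.1}$$
For large $m$ the sweep therefore lists $A$, then $M$, then $B$.

Since $\mathrm{vol}(A)=\Theta(s^{1+\varepsilon/3})$, a set as in the statement lies inside $A$ or $B$ and contains at most half of that clique. Each of its vertices has at least half of its neighbors outside the set. □

The case $\varepsilon=2$ disproves [Chung 09, Theorem 7.3]. It also identifies a step that fails. By (6.1), $\rho_{t,u}(S)-\pi(S)=\Omega(k^{-2})$, whereas Theorem 6.1 of that paper would bound this by $\sqrt s\,e^{-t/16}$.

Taking a product with an expander shows that no other choice of temperature repairs the statement.

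**Theorem 6.3.** *For all $C\ge2$ and $\delta>0$ there are a connected graph $G$ and a set $S$, with $s=\mathrm{vol}(S)\le\mathrm{vol}(G)/4$, $h_S\le\delta$ and all degrees at most $s$, for which the following holds. For every $u\in S$ and every $t>0$, each segment or complement of a segment of the sweep of $\rho_{t,u}$ with volume at most $Cs$ has Cheeger ratio at least $1/2$.*

*Proof.* Fix $Y$ with $k^2\ge26C$ and $h\le\delta$. By Lemma 6.1, for $y_0\in M$,
$$\frac{W_Y^j(y_0,y)}{d_y}=\frac1{\mathrm{vol}(Y)}+(1-\lambda)^j\,\frac{\psi(y)+o(1)}{\|\psi\|^2}\qquad(j\to\infty).$$
So there is a $j_0$ such that, for all $j\ge j_0$ and $y_0\in M$, this function of $y$ ranks $A$ strictly above $M$, and $M$ strictly above $B$.

By [Lubotzky et al. 88], there are arbitrarily large connected $402$-regular graphs whose transition matrices have all eigenvalues other than $1$ bounded in absolute value by $2\sqrt{401}/402<1/10$. Let $X$ be such a graph on $n\ge20\cdot402^{j_0}$ vertices. Define $G$ on $X\times Y$ by joining $(x,y)$ to $(x',y')$ when $x\sim x'$ and $y\sim y'$, and let $S=X\times M$. Then $W_G=W_X\otimes W_Y$ has $1$ as a simple eigenvalue, so $G$ is connected. Also $h_S=h$, $s\le\mathrm{vol}(G)/4$, and all degrees are at most $s$.

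For a seed $u=(x_0,y_0)\in S$,
$$p_{t,u}(x,y)=\frac{e^{-t}}{402}\sum_{j\ge0}\frac{t^j}{j!}\,W_X^j(x_0,x)\,\frac{W_Y^j(y_0,y)}{d_y}.$$
Call $x$ *far* if its distance from $x_0$ is at least $j_0$. At most $n/20$ vertices are not far. For far $x$, the factor $W_X^j(x_0,x)$ vanishes for $j<j_0$ and is positive for some $j\ge j_0$. Hence, for every $t>0$, the sweep lists $\{x\}\times A$ before $\{x\}\times M$, and the latter before $\{x\}\times B$.

Let $T$ be a set as in the statement. It contains at most a fraction $1.3\,C/k^2\le1/20$ of each of the blocks $X\times A$ and $X\times B$. If $x$ is far and $T$ meets $\{x\}\times M$, then $T$ contains $\{x\}\times A$ when it is a segment, and $\{x\}\times B$ when it is a complement. This can happen for at most $n/20$ far vertices. So $T$ contains at most a tenth of the block $X\times M$.

Each block induces the product of $X$ with a clique on at least $20$ vertices. This graph is regular, of degree $d'$ say, and its nonzero Laplacian eigenvalues are at least $9/10$. A subset $U$ containing at most a tenth of the block therefore sends at least $(9/10)^2d'|U|$ edges to the rest of the block. Moreover, $d'$ is at least $3/4$ of the degree of these vertices in $G$. Summing over the three blocks gives
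$$|\partial T|\ge\frac34\Big(\frac9{10}\Big)^2\mathrm{vol}(T)>\frac12\,\mathrm{vol}(T).\qquad□$$

Degrees on $A$ exceed those on $M$. So in both proofs $A$ still precedes $M$ if vertices are ranked by $\rho_{t,u}(v)$ without dividing by $d_v$, and both conclusions hold for the segments of that ranking as well.

We have not determined the best volume exponent, which lies between $1+\varepsilon/4$ and $1+4\varepsilon$. Nor have we decided whether, with no bound on the volume of the cut, the ratio $2\phi$ holds at $t=2\phi^{-2}\log s$ for all $s\le\mathrm{vol}(G)/4$.
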